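# Inner-product Kernels of General Mixtures are Asymptotically Equivalent to Deformed Wigner Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel matrix $\sqrt p\,K=\{f(x_i^{\mathsf T}x_j/\sqrt p)\}_{i\ne j}$ of $n$ data of dimension $p$ drawn from a $k$-class mixture, with $n$ and $p$ large and of the same order. Liao and Couillet gave a spiked-model approximation of $K$ when the class covariances tend to the identity, and left the case of a generic covariance open. We let each class have its own general covariance of bounded norm. The data may be non-Gaussian and $f$ may be discontinuous. We prove that, after a rotation fixing the class indicators, $K$ is within $p^{-\delta}$ in operator norm of an explicit matrix: a term of rank at most $2k$, plus a weighted Gram matrix, plus an independent Gaussian matrix. This identifies all eigenvalues of $K$ and the class alignments of its isolated eigenvectors. We also obtain the spiked-model approximation around a generic covariance, and a sharp threshold for separating classes by the shape of their covariances.

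## 1 Introduction

Mixture models are the usual test case for kernel spectral clustering. A main reason to use a nonlinear kernel is that classes may differ in their covariances, so the theory should allow these covariances to be general.

Large random matrices often behave like simpler Gaussian models. For clustering, such an equivalence must hold for individual eigenvalues and eigenvectors, because the limiting eigenvalue distribution does not see the few directions that carry the classes. This article proves an equivalence of this strength for the kernel $f(x_i^{\mathsf T}x_j/\sqrt p)/\sqrt p$.

For the scalings $f(x_i^{\mathsf T}x_j/p)$ and $f(\|x_i-x_j\|^2/p)$, general covariances can be handled by a Taylor expansion of $f$ [EK10, CBG16]. The $\sqrt p$ scaling involves the whole of $f$. For isotropic data, its limiting eigenvalue distribution was found in [CS13, DV13]. It is that of a Wishart matrix plus an independent Wigner matrix, and this remains true when $n$ is polynomial in $p$ [FM19, LY22, DLMY23]. Convergence of the norm was proved for regular $f$ in [FM19, KNH24].

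Liao and Couillet [LC19, Theorem 2] considered two classes with covariances $I_p+O(p^{-1/4})$. They approximated $K$ by the null kernel matrix $K_N$ plus a low-rank term, and singled out a generic covariance as the missing extension. Later, [LCM21] derived a deterministic equivalent of the resolvent for means $\pm\mu$ and identity covariance. In [FMR24], an operator-norm approximation and a phase transition were obtained for Gaussian data with a sparse rank-one spike. The noise is isotropic, or asymptotically so, in all these works. For anisotropic data, [KRM25] bounds norms of kernel matrices and [MM26] studies the recovery of latent inner products. To our knowledge, the individual eigenvalues have not been located in that case.

We improve [LC19, Theorem 2] in two ways. First, the class covariances are general: they may differ from each other at order one, need not commute, and need not have limiting spectra. Second, the nonlinear matrix $K_N$ is removed from the approximation and replaced by an explicit Gaussian model (Theorem 1). For nearby covariances we also extend the original statement to a generic common covariance (Theorem 2). Both results have a polynomial rate. They require a mild regularity of $f$, and Remark 2 shows that some restriction beyond square integrability is necessary.

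Section 2 gives the model, Section 3 the results, and Section 4 their consequences for clustering. Section 5 concludes. All proofs are in the appendices.

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_q$ the $L^q$ norm. Eigenvalues $\lambda_j(\cdot)$ are in increasing order. We write $\xi\sim\mathcal N(0,1)$, and $\mathrm{BL}$ for the set of $1$-Lipschitz functions $\mathbb R\to[-1,1]$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-D})$ for every $D$. Such an event holds almost surely for all large $p$. Constants $C,c>0$ may change from line to line.

## 2 System model and preliminaries

### 2.1 Basic setting

The indices $1,\dots,n$ are split into a fixed number $k$ of classes $\mathcal C_a$ of sizes $n_a$. For $i\in\mathcal C_a$,
$$x_i=\mu_a+w_i,\qquad w_i=\Sigma_a^{1/2}z_i .$$
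The entries of $Z=[z_1,\dots,z_n]\in\mathbb R^{p\times n}$ are independent copies of a fixed variable $\zeta$ with mean zero, variance one and all moments finite. Put $m_3=\mathbb E\zeta^3$ and $\varphi(t)=\mathbb Ee^{\mathrm it\zeta}$.

**Assumption 1 (Growth rate).** For a constant $\kappa$ and all classes $a,b$,
$$\kappa^{-1}\le n_a/p\le\kappa,\qquad \|\mu_a\|,\|\Sigma_a\|\le\kappa,\qquad \tau_{ab}^2:=\tfrac1p\operatorname{tr}\Sigma_a\Sigma_b\ge\kappa^{-1}.$$

The object of study is
$$K=K(f)=\big\{1_{i\ne j}\,f(x_i^{\mathsf T}x_j/\sqrt p)/\sqrt p\big\}_{i,j=1}^n .$$
Let $J=[j_1,\dots,j_k]\in\mathbb R^{n\times k}$ be the matrix of class indicators, and $J_0$ the same matrix with unit columns.

### 2.2 The kernel function and its Hermite parameters

Let $\operatorname{osc}(g;t,h)$ be the oscillation of $g$ on $(t-h,t+h)$. For $\gamma\in(0,1]$, call a Borel function $g$ *$\gamma$-regular* if it has polynomial growth and
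$$\int_{-T}^T\operatorname{osc}(g;t,h)\,dt\le CT^Ch^\gamma\qquad(0<h\le1\le T).$$
For example, $g$ is $1$-regular if its variation on $[-T,T]$ grows polynomially in $T$.

**Assumption 2.** For some $\gamma\in(0,1]$, one of the following holds:

- (a) $f$ is $\gamma$-regular and $\limsup_{|t|\to\infty}|\varphi(t)|<1$ (Cramér's condition);
- (b) $f$ is a primitive of a $\gamma$-regular function.

Case (b) covers polynomials, ReLU and soft thresholding for every law of $\zeta$. Case (a) covers the sign function, hard thresholding and finite quantizers whenever the law of $\zeta$ has an absolutely continuous component.

With $He_l$ the monic Hermite polynomials, define for $0\le l\le3$
$$\alpha^{(l)}_{ab}=\tau_{ab}^{-l}\,\mathbb E[He_l(\xi)f(\tau_{ab}\xi)],\qquad \sigma_{ab}^2=\operatorname{Var}f(\tau_{ab}\xi)-\big(\tau_{ab}\alpha^{(1)}_{ab}\big)^2 .$$
These are smooth functions of $\tau_{ab}$. If $f$ has bounded derivatives, then $\alpha^{(l)}_{ab}=\mathbb Ef^{(l)}(\tau_{ab}\xi)$. The parameters of [LC19] are $a_l=\mathbb E[He_l(\xi)f(\xi)]/\sqrt{l!}$ and $\nu=\operatorname{Var}f(\xi)$.

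### 2.3 Reduction to band-limited functions

We expand $f$ in exponentials, whose expectations factorize whatever the covariance. Fix a small $\varepsilon>0$ and put $\Lambda=p^\varepsilon$. Call a real function *band-limited* if it has the form $\int_{-\Lambda}^\Lambda\hat f(\omega)e^{\mathrm i\omega t}d\omega$ with $\int|\hat f|\le C\Lambda^2$, and its parameters $\alpha^{(l)}_{ab},\sigma_{ab}$ are bounded in $p$.

**Proposition 1 (Band-limited reduction).** Under Assumptions 1–2 there is a band-limited $f_\Lambda$, not depending on the means and covariances, such that
$$\|K(f)-K(f_\Lambda)\|\le\Lambda^{-\gamma/3}\quad\text{w.o.p.}$$
Passing from $f$ to $f_\Lambda$ changes $\sigma_{ab}$ by $O(\Lambda^{-\gamma/3})$ and $\alpha^{(l)}_{ab}$ by $O(p^{-D})$ for every $D$.

We write $Y\prec b$, or $Y=O_\prec(b)$, if $\|Y\|_q\le C_q\Lambda^mb$ for all $q\ge1$, uniformly in all indices. Here $m$ is an absolute constant, which in particular does not depend on $\varepsilon$. This relation is preserved by sums, products, conditional expectations and maxima of polynomially many terms. It implies $|Y|\le\Lambda^{m+1}b$ w.o.p.

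## 3 Theoretical results

The argument has two steps. We first remove from $K$ a low-rank part and a bilinear part, and show that the remaining kernel is very small as an integral operator. We then show that this allows its matrix to be replaced by Gaussian noise, eigenvalue by eigenvalue. No limiting equation is solved, which is why the covariances need no limiting spectrum.

### 3.1 Information-plus-noise decomposition of $K$

For $x=\mu_a+w$ of class $a$, set
$$\psi_b(x)=\frac{w^{\mathsf T}\Sigma_bw-\operatorname{tr}\Sigma_a\Sigma_b}{\sqrt p},\qquad \chi_{ab}=\frac{m_3^2}{p}\sum_{s,t=1}^p\big(\Sigma_a^{1/2}\Sigma_b^{1/2}\big)_{st}^3=O(1).$$
Define $V\in\mathbb R^{n\times k}$ by
$$V_{ib}=\alpha^{(1)}_{ab}\big(\tfrac12\mu_a^{\mathsf T}\mu_b+\mu_b^{\mathsf T}w_i\big)+\tfrac12\alpha^{(2)}_{ab}\psi_b(x_i)+\tfrac1{12}\alpha^{(3)}_{ab}\chi_{ab},\qquad i\in\mathcal C_a,$$
and the matrix of rank at most $2k$
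$$P=\frac1{\sqrt p}J\{\alpha^{(0)}_{ab}\}J^{\mathsf T}+\frac1p\big(VJ^{\mathsf T}+JV^{\mathsf T}\big).$$

For independent $x=\mu_a+w$ and $y=\mu_b+w'$ of classes $a$ and $b$, define the residual kernel
$$r_{ab}(x,y)=(1-\mathbb E_x)(1-\mathbb E_y)f(x^{\mathsf T}y/\sqrt p)-\alpha^{(1)}_{ab}\,w^{\mathsf T}w'/\sqrt p ,$$
and its operator $(\mathcal T_{ab}v)(x)=\mathbb E_y[r_{ab}(x,y)v(y)]$ between the two $L^2$ spaces.

Let $W$ be symmetric with zero diagonal and independent $\mathcal N(0,1)$ entries above it, independent of the data. Define $L,R,\Gamma$ to have zero diagonal and, for distinct $i\in\mathcal C_a$, $j\in\mathcal C_b$,
$$L_{ij}=\frac{\alpha^{(1)}_{ab}}p\,w_i^{\mathsf T}w_j,\qquad R_{ij}=\frac{r_{ab}(x_i,x_j)}{\sqrt p},\qquad \Gamma_{ij}=\frac{\sigma_{ab}}{\sqrt p}W_{ij}.$$

**Proposition 2 (Decomposition).** Under Assumption 1, for band-limited $f$,
$$\|K-(P+L+R)\|\prec p^{-1/2},\qquad \|\mathcal T_{ab}\|\prec p^{-1}.$$

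### 3.2 Gaussian equivalent of $K$

In general $\|R\|$ does not vanish, and $R$ is a function of the same data as $L$ and $P$. Nevertheless, it acts on them as independent noise would. Put $U=[J_0,\,V/\sqrt p]$.

**Proposition 3 (Comparison).** Let Assumption 1 hold, let $f$ be band-limited, and let $\varepsilon$ be below an absolute constant. Then w.o.p.
$$\max_j|\lambda_j(L+R)-\lambda_j(L+\Gamma)|\le\Lambda^{-1/2},$$
$$\sup_{g\in\mathrm{BL}}\big\|U^{\mathsf T}\big(g(L+R)-g(L+\Gamma)\big)U\big\|\le\Lambda^{-1/2}.$$

These propositions lead to our main result. Let $\mathcal O_J$ be the group of orthogonal $n\times n$ matrices $O$ with $OJ=J$.

**Theorem 1 (Gaussian equivalent of $K$).** Under Assumptions 1–2 there is $\delta>0$, depending only on $\gamma$, such that w.o.p.
$$\min_{O\in\mathcal O_J}\|K-O\tilde KO^{\mathsf T}\|\le p^{-\delta},\qquad \tilde K=P+L+\Gamma .$$

The rotation cannot be omitted, since $\Gamma$ is independent of $K$. It changes neither eigenvalues nor alignments with the classes. By Weyl's inequality,
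$$\max_{1\le j\le n}|\lambda_j(K)-\lambda_j(\tilde K)|\le p^{-\delta}.$$
This covers the bulk, the edges and all isolated eigenvalues, even when $\|P\|$ is of order $\sqrt p$. Suppose also that a group of consecutive eigenvalues of $\tilde K$ is at distance $d$ from the others. By the Davis–Kahan theorem, the corresponding spectral projectors of $K$ and $\tilde K$ satisfy $\|J_0^{\mathsf T}(\Pi-\tilde\Pi)J_0\|\le Cp^{-\delta}/d$.

### 3.3 Spiked-model approximation around a generic covariance

Suppose now that $\Sigma_a=\Sigma+E_a$, where $\Sigma\succeq0$ is normalized by $\operatorname{tr}\Sigma^2=p$. Let $K_N$ be the kernel matrix of the null data $\Sigma^{1/2}z_i$, and let $M=[\mu_1,\dots,\mu_k]$.

**Theorem 2 (Spiked-model approximation).** Let Assumptions 1–2 hold and $\|E_a\|=O(p^{-\beta})$ for some $\beta\in(0,\frac12]$. There is $\delta=\delta(\beta,\gamma)>0$ such that $\|K-K_N-\tilde K_I\|\le p^{-\delta}$ w.o.p., where
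$$\tilde K_I=\frac{a_1}p\big(JM^{\mathsf T}MJ^{\mathsf T}+JM^{\mathsf T}\Sigma^{1/2}Z+Z^{\mathsf T}\Sigma^{1/2}MJ^{\mathsf T}\big)+\frac1{\sqrt p}J\{\alpha^{(0)}_{ab}-a_0\}J^{\mathsf T}.$$

**Remark 1 (The scaling of [LC19]).** Assume
$$\|E_a\|=O(p^{-1/4}),\qquad \operatorname{tr}\Sigma E_a=O(\sqrt p).\tag{1}$$
Put $T_{ab}=\operatorname{tr}\Sigma(E_a+E_b)/\sqrt p$ and $S_{ab}=\operatorname{tr}E_aE_b/\sqrt p$. Then $\tau_{ab}^2=1+(T+S)_{ab}/\sqrt p$, so
$$\alpha^{(0)}_{ab}-a_0=\frac{a_2}{\sqrt{2p}}(T+S)_{ab}+O(p^{-1}).\tag{2}$$
The last term of $\tilde K_I$ may therefore be replaced by $\frac{a_2}{\sqrt2\,p}J(T+S)J^{\mathsf T}$. For $\Sigma=I_p$ this is the formula of [LC19, Theorem 2], up to a factor $1/\sqrt2$ omitted there. Their Proposition 2, applied to $f(t)=t^2$, confirms this factor.

**Remark 2 (Lattice data).** Cramér's condition cannot be deleted from Assumption 2(a). Take $\zeta$ uniform on $\pm1$, $p$ odd, $f=\operatorname{sign}$, and two equal classes with identity covariance and means $\pm e_1/3$. Then $z_i^{\mathsf T}z_j$ is an odd integer and $|x_i^{\mathsf T}x_j-z_i^{\mathsf T}z_j|\le7/9$. Hence $K=K_N$ exactly.

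Let $v=(j_1-j_2)/\sqrt n$. In each of $K_N$, $L$ and $\Gamma$, the entries above the diagonal are centered and uncorrelated. Their quadratic forms at $v$ thus tend to zero in probability. However,
$$v^{\mathsf T}\tilde K_Iv=v^{\mathsf T}Pv=\frac{a_1n}{9p}+o(1),\qquad a_1=\sqrt{2/\pi}.$$
Both approximations fail in this example. In particular, [LC19, Theorem 2] does not hold in the full generality in which it is stated.

## 4 Practical consequences: equivalent kernels and a clustering threshold

It is argued in [LC19] that functions with the same $(a_1,a_2,\nu)$ perform equally, so that $f$ may be replaced by a matching three-valued function. The spiked-model approximation alone does not show this, because $K_N$ still depends on all of $f$. Theorem 1 gives a precise statement.

**Corollary 1 (Equivalent kernels).** Let Assumption 1 and (1) hold. Let $f$ and $g$ satisfy Assumption 2 and share $(a_0,a_1,a_2,\nu)$. Put $\chi=m_3^2p^{-1}\sum_{s,t}\Sigma_{st}^3$. Then for some $\delta>0$, w.o.p.
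$$\min_{O\in\mathcal O_J}\Big\|K(f)-OK(g)O^{\mathsf T}-\frac{\chi\,(a_3(f)-a_3(g))}{\sqrt6\,p}\mathbf 1_n\mathbf 1_n^{\mathsf T}\Big\|\le p^{-\delta}.$$

The two kernels are thus equivalent when $m_3=0$. For skewed data, $a_3$ enters as a further parameter. Its term cannot be absorbed by the rotation, which fixes $\mathbf 1_n$.

The next result concerns classes that differ in the shape of their covariances.

**Corollary 2 (Clustering by shape).** Under Assumptions 1–2, take two equal classes with $p/n\to\bar c$ and covariances $\Sigma\pm E$, where
$$\operatorname{tr}\Sigma^2=p,\qquad \|E\|=O(p^{-1/4}),\qquad \operatorname{tr}\Sigma E=0,\qquad \operatorname{tr}E^2/\sqrt p\to s .$$
Let $f$ be even with $a_0=0$ and $\nu>0$. Put $\theta=a_2s/(\sqrt2\,\bar c)$ and $v=(j_1-j_2)/\sqrt n$. Almost surely:

1. For large $p$, at most three eigenvalues of $K$ lie outside any fixed neighborhood of $[-2\sqrt{\nu/\bar c},\,2\sqrt{\nu/\bar c}]$.
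2. The spectral measure of $K$ at $v$ converges weakly. Its limit has an atom if and only if $a_2^2s^2>2\nu\bar c$. The atom is then at $\theta+\nu/(\bar c\theta)$ and has mass $1-2\nu\bar c/(a_2^2s^2)$.

Above the threshold, this mass is the squared alignment of the labels with the isolated eigenvectors. At or below it, every eigenvector is asymptotically orthogonal to the labels.

## 5 Concluding remarks

For a general mixture, the eigenvalues and class alignments of $K$ depend on $f$ only through five numbers per pair of classes: $\alpha^{(0)}_{ab},\dots,\alpha^{(3)}_{ab}$ and $\sigma_{ab}$. When covariances differ at order one, the classes affect the variance profile of the noise as well as the low-rank term. We have not optimized $\delta$. The optimal rate, and the regime where $n$ is a higher power of $p$, are not addressed here.

## References

- [BBLM05] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.
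- [BGN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
- [BS10] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- [BvH22] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. arXiv:2201.05142.
- [CBG16] R. Couillet, F. Benaych-Georges. Kernel spectral clustering of large dimensional data. *Electron. J. Stat.* 10, 2016.
- [CS13] X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2, 2013.
- [DLMY23] S. Dubova, Y. M. Lu, B. McKenna, H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280.
- [DV13] Y. Do, V. Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. *Random Matrices Theory Appl.* 2, 2013.
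- [EK10] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.
- [Ess66] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 1966.
- [FM19] Z. Fan, A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173, 2019.
- [FMR24] M. J. Feldman, T. Misiakiewicz, E. Romanov. Sparse PCA: phase transitions in the critical regime. arXiv:2412.21038.
- [KNH24] D. Kogan, S. Nandy, J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
- [KRM25] C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
- [LC19] Z. Liao, R. Couillet. Inner-product kernels are asymptotically equivalent to binary discrete kernels. arXiv:1909.06788.
- [LCM21] Z. Liao, R. Couillet, M. W. Mahoney. Sparse quantized spectral clustering. *ICLR*, 2021. arXiv:2010.01376.
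- [LLM20] B. Landon, P. Lopatto, J. Marcinek. Comparison theorem for some extremal eigenvalue statistics. *Ann. Probab.* 48, 2020.
- [LY22] Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.
- [MM26] C. Mao, V. Muthukumar. Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723.
- [PS70] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
- [Rud99] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.

## A Probabilistic tools

Throughout, $\varepsilon$ is small enough that each of the finitely many bounds $\Lambda^mp^{-c}$ below, with absolute $m$ and $c$, is $o(\Lambda^{-1})$. All variables we integrate have $L^q$ norms bounded by a fixed power of $p$. Complements of w.o.p. events therefore contribute $O(p^{-D})$ and will be discarded.

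Let $F$ be a function of independent variables, and let $F^{(s)}$ be obtained by resampling the $s$-th one. The moment Efron–Stein inequality [BBLM05, Theorem 2] gives, for $q\ge2$,
$$\|F-\mathbb EF\|_q\le C_q\Big\|\Big(\sum_s|F^{(s)}-F|^2\Big)^{1/2}\Big\|_q .\tag{A.1}$$
For a column $z$ of $Z$ and deterministic $d,A$, we use the standard bounds (see [BS10, Lemma B.26] for the second)
$$\|d^{\mathsf T}z\|_q\le C_q\|d\|,\qquad \|z^{\mathsf T}Az-\operatorname{tr}A\|_q\le C_q\|A\|_F .\tag{A.2}$$
For at most $n$ independent vectors $y_j$ in a Hilbert space, Rudelson's inequality [Rud99] takes the form
$$\Big\|\,\big\|\textstyle\sum_j y_j\otimes y_j\big\|\,\Big\|_q\le2\Big\|\sum_j\mathbb E\,y_j\otimes y_j\Big\|+C_q\log n\,\big\|\max_j\|y_j\|^2\big\|_q .\tag{A.3}$$
Indeed, call the left side $S$. Symmetrization and the noncommutative Khintchine inequality in the span of the $y_j$ give
$$S\le\Big\|\sum_j\mathbb Ey_j\otimes y_j\Big\|+C_q\Big(S\log n\,\big\|\max_j\|y_j\|^2\big\|_q\Big)^{1/2},$$
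which implies (A.3). In particular, the $L^q$ norm of $\|Z\|$ is at most $C_q\sqrt{p\log p}$.

The following bound is of the same type as those of [KRM25].

**Lemma 1.** Let $G$ be real symmetric with zero diagonal and entries $g_{ij}(z_i,z_j)$. Suppose each kernel $g_{ij}$ has operator norm at most $b_0$ on $L^2$. Put $b_1=\max_{i\ne j}\|g_{ij}(\cdot,z_j)\|_{L^2}$ and $b_2=\max|G_{ij}|$. Then for $q\ge2$,
$$\big\|\,\|G\|\,\big\|_q\le C_qn^{2/q}(\log n)^2\big(nb_0+\sqrt n\,\|b_1\|_q+\|b_2\|_q\big).$$

*Proof.* Repeated halving of the index set writes $G$ as a sum of $O(\log n)$ matrices. The norm of each is the maximum of the norms of at most $n$ blocks $G_{I\times I'}$ with $I\cap I'=\emptyset$.

Given $(z_j)_{j\in I'}$, the rows $y_i$ of such a block are independent, and we apply (A.3) in $L^{q/2}$. The conditional matrix $\mathbb E_{z_i}y_iy_i^{\mathsf T}$ is the Gram matrix of the independent elements $g_{ij}(\cdot,z_j)$ of $L^2$. By (A.3) again, its norm is at most $2nb_0^2+C_q\log n\,\|b_1\|_q^2$ in $L^{q/2}$. The scalar case of (A.3), given $z_i$, bounds $\|y_i\|^2$ by $2n\|b_1\|_q^2+C_q\log n\,\|b_2\|_q^2$ in $L^{q/2}$. The maxima over rows and over blocks each cost a factor $n^{1/q}$. ∎

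**Lemma 2.** Let $\mathfrak m,\mathfrak m'$ be random positive measures whose masses and support radii are $\prec1$. Suppose their Stieltjes transforms at $E+\mathrm i\eta$ differ by $O_\prec(p^{-1/2}\eta^{-5})$, uniformly in $E\in\mathbb R$ and $\eta\in(0,1]$. Then $\sup_{g\in\mathrm{BL}}|\int g\,d(\mathfrak m-\mathfrak m')|\prec p^{-1/22}$.

*Proof.* W.o.p. the masses and support radii are at most some $A=\Lambda^m$. Convolution with the Poisson kernel at height $\eta$ changes $g$ uniformly by at most $C\sqrt\eta$. The convolved measures give mass at most $CA\eta$ to $\{|E|>A+1\}$. Their densities are $1/\pi$ times the imaginary parts of the Stieltjes transforms. The supremum is thus $\prec\sqrt\eta+p^{-1/2}\eta^{-5}$. Take $\eta=p^{-1/11}$. ∎

From here to the end of Appendix C, $x=\mu_a+\Sigma_a^{1/2}z$ and $y=\mu_b+\Sigma_b^{1/2}z'$ are independent, and we drop the indices $a,b$ from the parameters. Put $B=\Sigma_a^{1/2}\Sigma_b^{1/2}$ and $u=\Sigma_a^{1/2}y$. Then $\max_s|u_s|\prec1$ and
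$$\sum_su_s^l-\mathbb E\sum_s(Bz')_s^l\prec\sqrt p,\qquad l=2,3,4.\tag{A.4}$$
To see this, note that replacing $u$ by $Bz'$ costs $O_\prec(\sqrt p)$, because $\Sigma_a^{1/2}\mu_b$ has $\ell^1$ norm $O(\sqrt p)$. Changing $z'_t$ by $\delta_t$ changes $\sum_s(Bz')_s^l$ by
$$l\delta_t\sum_sB_{st}(Bz')_s^{l-1}+O_\prec(1).$$
The squares sum to $O_\prec(p)$ since $\|B\|\le C$, and (A.1) applies. The three expectations in (A.4) are $p\tau^2$, $m_3\sum_{s,t}B_{st}^3$ and $O(p)$.

## B Proof of Proposition 1

**Truncation and smoothing.** Let $T=p^{\varepsilon'}$. Let $f_T$ be $f$ times a smooth cutoff at scale $T$, equal to $1$ on $[-T,T]$ and to $0$ outside $[-2T,2T]$. By (A.2), $K(f)=K(f_T)$ w.o.p., and the Gaussian parameters change by $O(p^{-D})$. With $A=CT^C$,
$$\|f_T\|_\infty+\int|f_T|\le A,\qquad \int\operatorname{osc}(f_T;t,h)\,dt\le A(h^\gamma+h)\quad(h>0).$$
In case (b) the same bounds also hold for $f_T'$. Choose $\varepsilon'$ so that $A\le\Lambda^{\gamma/20}$ for large $p$.

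Let $\rho$ be a real even Schwartz function whose Fourier transform is $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. For $\Omega\ge1$, put
$$f_\Omega(t)=\int f_T(t-v/\Omega)\rho(v)\,dv,\qquad g_\Omega=f_T-f_\Omega .$$
Then $\|g_\Omega\|_\infty\le CA$, and $f_\Lambda$ has the required Fourier representation.

Suppose a probability measure $\mathfrak m$ gives mass at most $Ch$ to every interval of length $h=1/\Omega$. Partitioning the line into such intervals gives
$$\begin{aligned}\int|g_\Omega|\,d\mathfrak m&\le C\int\sup_{|s-t|<h}|g_\Omega(s)|\,dt\\&\le C\iint|\rho(v)|\operatorname{osc}\big(f_T;t,h(1+|v|)\big)\,dv\,dt\le CA\Omega^{-\gamma}.\end{aligned}\tag{B.1}$$
In case (b), since $\int v\rho(v)dv=0$, we may subtract the first-order Taylor term. This replaces the oscillation by $h|v|\operatorname{osc}(f_T';t,h(1+|v|))$, and the bound becomes $CA\Omega^{-1-\gamma}$.

**Anticoncentration.** Call $d\in\mathbb R^p$ *spread* if $\|d\|^2\ge c_0p$ and $\sum d_s^4\le p/c_0$, for a small constant $c_0$. At least $cp$ coordinates of such a vector satisfy $c\le|d_s|\le1/c$. Hence
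$$\big|\mathbb Ee^{\mathrm i\omega d^{\mathsf T}z/\sqrt p}\big|=\prod_s|\varphi(\omega d_s/\sqrt p)|\le e^{-c\min(\omega^2,p)}\qquad(|\omega|\le\Omega_*).\tag{B.2}$$
In case (b) we take $\Omega_*=c\sqrt p$ and use $|\varphi(t)|\le e^{-t^2/4}$ near zero. In case (a), $|\varphi(t)|\le e^{-c\min(t^2,1)}$ for all $t$, and we take $\Omega_*=p^{1/\gamma}$.

By (A.4) and its proof, $\Sigma_a^{1/2}y$, $\Sigma_b^{1/2}x$ and $\Sigma_a^{1/2}(y-y')$ are spread w.o.p., where $y'$ is an independent copy of $y$. Esseen's inequality [Ess66] bounds the mass of an interval of length $1/\Omega$ by $C\Omega^{-1}\int_{-\Omega}^\Omega|\hat{\mathfrak m}|$. So for $1\le\Omega\le\Omega_*$, (B.1) applies to the law of $x^{\mathsf T}y/\sqrt p$ given $y$, whenever $\Sigma_a^{1/2}y$ is spread. The same holds with $x$ and $y$ exchanged.

**The operator with kernel $g_\Lambda(x^{\mathsf T}y/\sqrt p)$.** Write $g_\Lambda=g_{\Omega_*}+(f_{\Omega_*}-f_\Lambda)$.

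For the first term, restricting $x$ and $y$ to the spread events changes the kernel by $O(p^{-D})$ in Hilbert–Schmidt norm. Schur's test and (B.1) then bound the operator norm by $CAp^{-(1+\gamma)/2}$, in both cases (a) and (b).

The Fourier transform of the second term is bounded by $CA$ and supported in $\Lambda/2\le|\omega|\le\Omega_*$. For such $\omega$, let $\mathcal S$ be the operator with kernel $e^{\mathrm i\omega x^{\mathsf T}y/\sqrt p}$. By (B.2),
$$\|\mathcal S\|^4\le\|\mathcal S^*\mathcal S\|_{\rm HS}^2=\mathbb E_{y,y'}\big|\mathbb E_xe^{\mathrm i\omega x^{\mathsf T}(y-y')/\sqrt p}\big|^2=O(p^{-D}).$$
The second term is therefore negligible.

**Conclusion.** Lemma 1 applies to $\sqrt p\,K(g_\Lambda)$ with
$$b_0\le CAp^{-(1+\gamma)/2},\qquad \|b_1\|_q\le C_qA\Lambda^{-\gamma/2},\qquad b_2\le CA .$$
The middle bound uses $g_\Lambda^2\le CA|g_\Lambda|$ and (B.1). Markov's inequality with large $q$ gives $\|K(g_\Lambda)\|\le\Lambda^{-\gamma/3}$ w.o.p.

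The parameter $\sigma$ is a seminorm of $f$ dominated by $\|f(\tau\xi)\|_2$. By (B.1) it changes by at most $CA\Lambda^{-\gamma/2}$. Finally, $\alpha^{(l)}(g_\Lambda)$ is the integral of $(\mathrm i\omega)^le^{-\tau^2\omega^2/2}$ against a Fourier transform that is bounded by $CA$ and vanishes on $|\omega|\le\Lambda/2$. It is thus $O(p^{-D})$. ∎

## C Proof of Proposition 2

**Expansions.** Statements linear in $f$ need only be proved for $f(t)=e^{\mathrm i\omega t}$. We allow $|\omega|\le2\Lambda$, so that they also apply to the square of a band-limited function. For this $f$, $\alpha^{(l)}=(\mathrm i\omega)^le^{-\omega^2\tau^2/2}$. Put
$$\theta=\omega u/\sqrt p,\qquad \mathsf e=e^{\mathrm i\omega x^{\mathsf T}y/\sqrt p},\qquad \Phi=\mathbb E_x\mathsf e=e^{\mathrm i\omega\mu_a^{\mathsf T}y/\sqrt p}\prod_s\varphi(\theta_s).$$
We have $\max|\theta_s|\prec p^{-1/2}$ and $\log\varphi(t)=-t^2/2-\mathrm im_3t^3/6+O(t^4)$ near zero. Also $\|u\|^2=p\tau^2+\sqrt p\,\psi_a(y)+O_\prec(1)$. With (A.4) for $l=3$, this gives
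$$\mathbb E_xf\Big(\frac{x^{\mathsf T}y}{\sqrt p}\Big)=\alpha^{(0)}+\frac{\alpha^{(1)}\mu_a^{\mathsf T}y+\frac12\alpha^{(2)}\psi_a(y)+\frac16\alpha^{(3)}\chi}{\sqrt p}+O_\prec(p^{-1}).\tag{C.1}$$
Insert (C.1), its counterpart for $\mathbb E_y$ and its expectation into the definition of $r$. For $i\ne j$ we get
$$K_{ij}=P_{ij}+L_{ij}+R_{ij}+O_\prec(p^{-3/2}).$$
Since $P_{ii}\prec p^{-1/2}$, the first claim of the proposition follows.

Let $\Phi_s$ be $\Phi$ with the factor $\varphi(\theta_s)$ omitted. Then $\Phi_s-\Phi\prec p^{-1}$ and $\Phi-\alpha^{(0)}\prec p^{-1/2}$. Hence
$$\begin{aligned}\mathbb E_x[\mathsf e\,|\,z_s]-\Phi&=\Phi_s\big(e^{\mathrm i\theta_sz_s}-\varphi(\theta_s)\big)\\&=\mathrm i\Phi\theta_sz_s-\tfrac12\alpha^{(0)}\theta_s^2(z_s^2-1)+O_\prec(p^{-3/2}).\end{aligned}\tag{C.2}$$
Multiplying by $z_s$ and integrating gives
$$\big\|\mathbb E_x[zf(x^{\mathsf T}y/\sqrt p)]-\alpha^{(1)}u/\sqrt p\big\|\prec p^{-1/2}.\tag{C.3}$$

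The second claim of the proposition is part (iv) of the next lemma.

**Lemma 3.** For band-limited $f$:

- (i) $\|\mathbb E_x[z\,r(x,y)]\|\prec p^{-1/2}$;
- (ii) $\mathbb E_xr(x,y)^2=\sigma^2+O_\prec(p^{-1/2})$;
- (iii) $(\mathcal Tv)(x)\prec p^{-1/2}$, uniformly in deterministic $v$ with $\|v\|_2\le1$;
- (iv) $\|\mathcal T\|\prec p^{-1}$.

*Proof.* The vector in (i) is the vector in (C.3) minus its expectation.

For (ii), (C.1) gives
$$r=f(x^{\mathsf T}y/\sqrt p)-\alpha^{(0)}-\alpha^{(1)}z^{\mathsf T}u/\sqrt p+O_\prec(p^{-1/2}).$$
Expand the square, and use (C.1) for $f$ and $f^2$, then (C.3) and $\|u\|^2/p=\tau^2+O_\prec(p^{-1/2})$.

For (iii) and (iv), return to $f(t)=e^{\mathrm i\omega t}$. Since $\mathcal T$ annihilates constants, we may assume $\mathbb Ev=0$ and $\|v\|_2\le1$. With $F(z)=\mathbb E_y[v\mathsf e]$,
$$\mathcal Tv=F-\mathbb EF-\mathrm i\alpha^{(0)}z^{\mathsf T}\mathbb E_y[v\theta].\tag{C.4}$$
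For any function $g(y)$, duality, Hölder's inequality and (A.2) give
$$\|\mathbb E_y[vgu]\|+\big\|\mathbb E_y[vg(uu^{\mathsf T}-\mathbb Euu^{\mathsf T})]\big\|_F\le C\|g\|_4 .\tag{C.5}$$

Resampling $z_s$ changes it by some $\delta_s$, and changes $F$ by $\Delta_sF=\mathbb E_y[v\mathsf e\,b_s]$. Here
$$b_s=e^{\mathrm i\theta_s\delta_s}-1=\mathrm i\theta_s\delta_s+b_s',\qquad |b_s'|\le\theta_s^2\delta_s^2 .$$
By (C.5) for the linear terms and Cauchy–Schwarz for the $b_s'$, we have $\sum_s|\Delta_sF|^2\prec p^{-1}$. Also $\mathbb EF=\mathbb E_y[v(\Phi-\alpha^{(0)})]\prec p^{-1/2}$. So (A.1) gives $F\prec p^{-1/2}$. The last term of (C.4) is $O_\prec(p^{-1/2})$ by (C.5) and (A.2). This proves (iii).

For (iv), use the orthogonal Hoeffding decomposition of $\mathcal Tv$ in the coordinates of $z$. Its constant component is zero. By (C.2) and (C.4), the component depending only on $z_s$ is
$$\mathrm iz_s\,\mathbb E_y[v(\Phi-\alpha^{(0)})\theta_s]-\tfrac12\alpha^{(0)}(z_s^2-1)\,\mathbb E_y[v\theta_s^2]+O_\prec(p^{-3/2}).$$
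By (C.5) and $\mathbb Ev=0$, the squared norms of these components sum to $O_\prec(p^{-2})$.

The components involving at least two coordinates have total squared norm at most
$$\sum_{s\ne t}\mathbb E|\Delta_s\Delta_tF|^2,\qquad \Delta_s\Delta_tF=\mathbb E_y[v\mathsf e\,b_sb_t].$$
Expanding $b_sb_t$ gives three kinds of terms.

- The terms $\theta_s\theta_t\delta_s\delta_t$ contribute $O_\prec(p^{-2})$. Indeed, (C.5) gives $\|\mathbb E_y[v\mathsf e\,uu^{\mathsf T}]\|_F\le C+|F|\,\|\mathbb Euu^{\mathsf T}\|_F$, which is $\prec1$ because $F\prec p^{-1/2}$.
- The terms $b_s'\theta_t\delta_t$ contribute $O_\prec(p^{-2})$, because (C.5) gives $\|\mathbb E_y[v\mathsf e\,b_s'\theta]\|^2\prec p^{-3}$ for each $s$.
- The terms $b_s'b_t'$ contribute $O_\prec(p^2\cdot p^{-4})$ by Cauchy–Schwarz.

Hence $\|\mathcal Tv\|_2^2\prec p^{-2}$, uniformly in $v$. ∎

## D Proof of Proposition 3

We interpolate while keeping covariances nearly constant, as is done for sums of independent matrices in [BvH22]. For $0\le t\le\pi/2$, put
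$$H=H_t=L+\cos t\,R+\sin t\,\Gamma .$$
By Lemmas 1 and 3, $\|R\|\prec1$, and hence $\|H\|\prec1$.

Fix $i\in\mathcal C_a$. A subscript $-i$ deletes the $i$-th coordinate of a vector. Let $H^{(i)}$ be the minor of $H$ without row and column $i$. Let $h=(He_i)_{-i}$ and $\dot h=\partial_th$.

The variables *attached to $i$* are the entries of $z_i$ and the $W_{ij}$, $j\ne i$. Let $\mathbb E_i$ integrate over them. They are independent of $H^{(i)}$, and $\mathbb E_ih=\mathbb E_i\dot h=0$. Let $D_i$ be the matrix whose columns are the changes in $h$ when one attached variable is resampled.

**Lemma 4.** Let $h',h''\in\{h,\dot h\}$. Let $A$ and $d$ be a complex matrix and vector of norm at most one, independent of the variables attached to $i$. Let $v$ be deterministic with $\|v(z_i)\|_2\le C$. Then
$$\|D_i\|\prec p^{-1/2},\quad \|h'\|\prec1,\quad d^{\mathsf T}h'\prec p^{-1/2},\quad (1-\mathbb E_i)\,h'^{\mathsf T}Ah''\prec p^{-1/2},\tag{D.1}$$
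$$\|\mathbb E_ih'h'^{\mathsf T}\|\prec p^{-1},\qquad \|\mathbb E_ih\dot h^{\mathsf T}\|\prec p^{-3/2},\qquad \|\mathbb E_i[v\dot h]\|\prec p^{-1}.\tag{D.2}$$
In particular, $\dot h^{\mathsf T}Ah\prec p^{-1/2}$.

*Proof.* Let $\mathsf l,\mathsf r,\mathsf g$ be the corresponding columns of $L,R,\Gamma$. Their entries are $O_\prec(p^{-1/2})$, so $\|h'\|\prec1$. We have $\mathsf l=Yz_i$, with $Y$ independent of $z_i$ and $\|Y\|\prec p^{-1/2}$. The difference matrices of $\mathsf l$ and $\mathsf g$ therefore have norm $O_\prec(p^{-1/2})$.

Changing $z_{is}$ by $\delta_s$ changes $K_{ji}$ by
$$p^{-1}f'(x_i^{\mathsf T}x_j/\sqrt p)\,(\Sigma_a^{1/2}x_j)_s\,\delta_s+O_\prec(p^{-3/2}).$$
As a matrix in $(j,s)$, the main term is $p^{-1}$ times a matrix of norm $O_\prec(\sqrt p)$, multiplied on each side by a diagonal matrix of norm $O_\prec(1)$. So the whole matrix has norm $O_\prec(p^{-1/2})$. The difference matrix of $\mathsf l+\mathsf r$ is this matrix minus its expectation over $(z_j)_{j\ne i}$. This bounds $D_i$, and likewise the difference matrix of $\dot h$.

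The last two claims of (D.1) now follow from (A.1). For the quadratic form, the terms linear in the differences have squares summing to $O_\prec(p^{-1})$. There are $O(p)$ quadratic terms, each $O_\prec(p^{-1})$.

We turn to (D.2). The entries of $p\,\mathbb E_i\mathsf r\mathsf r^{\mathsf T}$ are $\mathbb E_x[r(x,x_j)r(x,x_l)]$. By Lemma 3(ii), its diagonal agrees with the diagonal matrix $p\,\mathbb E_i\mathsf g\mathsf g^{\mathsf T}$ up to $O_\prec(p^{-1/2})$. Its off-diagonal part is a kernel matrix whose operators are products of two operators $\mathcal T$. By Lemma 3(ii)–(iv), Lemma 1 applies with $b_0\prec p^{-2}$, $b_1\prec p^{-1}$ and $b_2\prec p^{-1/2}$. Thus
$$\|\mathbb E_i\mathsf r\mathsf r^{\mathsf T}-\mathbb E_i\mathsf g\mathsf g^{\mathsf T}\|\prec p^{-3/2}.$$

The columns $y_j=\mathbb E_x[z\,r(x,x_j)]$ of $\sqrt p\,\mathbb E_iz_i\mathsf r^{\mathsf T}$ are independent. Lemma 3(i) gives $\|y_j\|^2\prec p^{-1}$, and Lemma 3(iv) gives $\|\mathbb Ey_jy_j^{\mathsf T}\|\prec p^{-2}$. By (A.3), $\|\mathbb E_iz_i\mathsf r^{\mathsf T}\|\prec p^{-1}$, so $\|\mathbb E_i\mathsf l\mathsf r^{\mathsf T}\|\prec p^{-3/2}$. The same argument for the scalars $\mathbb E_x[v\,r(x,x_j)]$, using Lemma 3(iii), gives $\|\mathbb E_i[v\mathsf r]\|\prec p^{-1}$.

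Since $\mathsf g$ is centered and independent of the data,
$$\mathbb E_ih\dot h^{\mathsf T}=-\sin t\,\mathbb E_i\mathsf l\mathsf r^{\mathsf T}+\sin t\cos t\,(\mathbb E_i\mathsf g\mathsf g^{\mathsf T}-\mathbb E_i\mathsf r\mathsf r^{\mathsf T}).$$
All of (D.2) follows. ∎

**Step 1: the mean counting function.** Let $\Theta(\lambda)=(1+e^{-\Lambda\lambda})^{-1}$ and
$$N(t,E)=\mathbb E\operatorname{tr}\Theta(E-H_t).$$
We claim that for large $p$, and all $t$ and $E$,
$$|\partial_tN|\le\Lambda^{-1}(\partial_EN+1).\tag{D.3}$$
The error here is proportional to the local number of eigenvalues. This is what allows us to follow a single isolated eigenvalue.

Fix $E$ and put $\vartheta(\lambda)=\Theta'(E-\lambda)>0$. The function $\ell=\log\vartheta$ satisfies $|\ell'|\le\Lambda$ and $|\ell''|\le\Lambda^2$. Denote divided differences by square brackets. With $s=(\ell(\lambda)-\ell(\lambda'))/2$,
$$\vartheta[\lambda,\lambda']=\big(\vartheta(\lambda)+\vartheta(\lambda')\big)Q(\lambda,\lambda'),\qquad Q=\tfrac12\,\ell[\lambda,\lambda']\,\frac{\tanh s}s .\tag{D.4}$$
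Thus $|Q|\le\Lambda/2$, and $Q$ is $C\Lambda^2$-Lipschitz.

We have $\partial_EN=\mathbb E\operatorname{tr}\vartheta(H)$. Since $H$ has zero diagonal,
$$-\partial_tN=\sum_i\mathbb E\,\dot h^{\mathsf T}(\vartheta(H)e_i)_{-i}.$$
Let $\mathfrak m_i$ be the spectral measure of $H$ at $e_i$. Each eigenpair $(\lambda',v)$ of $H$ satisfies $(\lambda'-H^{(i)})v_{-i}=v_ih$. Moreover, $\sum v_iv_{-i}=0$ over an orthonormal eigenbasis. Therefore
$$(\vartheta(H)e_i)_{-i}=\sum_{(\lambda',v)}\big(\vartheta(\lambda')-\vartheta(H^{(i)})\big)v_iv_{-i}=\int\vartheta[H^{(i)},\lambda']\,h\;d\mathfrak m_i(\lambda').$$
Put $F_i(\lambda)=\int Q(\lambda,\lambda')d\mathfrak m_i(\lambda')$. By (D.4),
$$\begin{aligned}\dot h^{\mathsf T}(\vartheta(H)e_i)_{-i}={}&\int\vartheta(\lambda')\,\dot h^{\mathsf T}Q(H^{(i)},\lambda')h\;d\mathfrak m_i(\lambda')\\&+\dot h^{\mathsf T}\vartheta(H^{(i)})F_i(H^{(i)})h .\end{aligned}\tag{D.5}$$

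For the first term, Lemma 4 and a net of mesh $1/p$ give
$$\sup_{|\lambda'|\le p}|\dot h^{\mathsf T}Q(H^{(i)},\lambda')h|\prec p^{-1/2}.$$
Since $\|H\|\le p$ w.o.p., this term is w.o.p. at most $\Lambda^mp^{-1/2}\vartheta(H)_{ii}$ in modulus.

For the second term, the Stieltjes transform of $\mathfrak m_i$ at $E'+\mathrm i\eta$ is
$$G_{ii}=-\big(E'+\mathrm i\eta+h^{\mathsf T}(H^{(i)}-E'-\mathrm i\eta)^{-1}h\big)^{-1},\qquad |G_{ii}|\le\eta^{-1}.$$
By (D.1), resampling all the variables attached to $i$ changes it by $O_\prec(p^{-1/2}\eta^{-3})$. Hence, using Lemma 2 for the second bound,
$$G_{ii}-\mathbb E_iG_{ii}\prec p^{-1/2}\eta^{-3},\qquad \|F_i-\mathbb E_iF_i\|_\infty\prec p^{-1/22}.\tag{D.6}$$
Replacing $F_i$ by $\mathbb E_iF_i$ in (D.5) thus costs, w.o.p., at most
$$\Lambda^mp^{-1/22}\big(h^{\mathsf T}\vartheta(H^{(i)})h+\dot h^{\mathsf T}\vartheta(H^{(i)})\dot h\big).$$
By (D.2), the $\mathbb E_i$-expectation of the bracket is w.o.p. at most $\Lambda^mp^{-1}\operatorname{tr}\vartheta(H^{(i)})$. After the replacement, the $\mathbb E_i$-expectation of the second term of (D.5) is w.o.p. at most $\Lambda^mp^{-3/2}\operatorname{tr}\vartheta(H^{(i)})$ in modulus, again by (D.2).

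Finally, interlacing gives $|\operatorname{tr}\vartheta(H^{(i)})-\operatorname{tr}\vartheta(H)|\le\int|\vartheta'|\le\Lambda$. Summing over $i$, with a larger absolute $m$,
$$|\partial_tN|\le C\Lambda^mp^{-1/22}\big(\mathbb E\operatorname{tr}\vartheta(H)+1\big).$$
This proves (D.3).

**Step 2: concentration of each eigenvalue.** We use smoothed eigenvalues; see [LLM20] for a related device. Define $\hat\lambda=\hat\lambda_j(H)$ by
$$\operatorname{tr}\Theta(\hat\lambda-H)=j-\tfrac12 .$$
It is a smooth function of $H$, and the tails of $\Theta$ give $|\hat\lambda-\lambda_j(H)|\le\Lambda^{-1}\log(2n)$. Its differential is
$$d\hat\lambda[\Delta]=\operatorname{tr}\varrho\Delta,\qquad \varrho=\Theta'(\hat\lambda-H)/\operatorname{tr}\Theta'(\hat\lambda-H),$$
where $\varrho\succeq0$ and $\operatorname{tr}\varrho=1$.

Put $\Delta^\circ=\Delta-(\operatorname{tr}\varrho\Delta)I$ and take $E=\hat\lambda$ in $\vartheta$. A second differentiation gives, in an eigenbasis of $H$,
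$$d^2\hat\lambda[\Delta_1,\Delta_2]=\frac{\sum_{l,l'}\vartheta[\lambda_l,\lambda_{l'}](\Delta_1^\circ)_{ll'}(\Delta_2^\circ)_{ll'}}{\operatorname{tr}\vartheta(H)} .$$
By (D.4) and Cauchy–Schwarz, its modulus is at most $\Lambda(\operatorname{tr}\varrho\Delta_1^2)^{1/2}(\operatorname{tr}\varrho\Delta_2^2)^{1/2}$. Taking $\Delta_1=\Delta^2$ and $\Delta_2=\Delta$ shows that $\operatorname{tr}\varrho\Delta^2$ varies by at most $\Lambda\|\Delta\|^3$ on the segment from $H$ to $H+\Delta$. Taylor's formula then yields
$$|\hat\lambda(H+\Delta)-\hat\lambda(H)|\le|\operatorname{tr}\varrho\Delta|+\Lambda\operatorname{tr}\varrho\Delta^2+\Lambda^2\|\Delta\|^3 .$$

Resampling one variable attached to $i$ produces $\Delta=e_id^{\mathsf T}+de_i^{\mathsf T}$, where $d$ is a column of $D_i$ extended by $d_i=0$. Then $\Delta^2=\|d\|^2e_ie_i^{\mathsf T}+dd^{\mathsf T}$. Put $b=\max_i\|D_i\|^2\prec p^{-1}$. Summing over all $O(p^2)$ resamplings,
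$$\sum(\operatorname{tr}\varrho\Delta)^2\le4b\|\varrho\|_F^2,\qquad \sum(\operatorname{tr}\varrho\Delta^2)^2\le b\sum\operatorname{tr}\varrho\Delta^2\le Cpb^2,\qquad \sum\|\Delta\|^6\le Cp^2b^3 .$$
Each sum is $O_\prec(p^{-1})$. By (A.1), $\hat\lambda_j-\mathbb E\hat\lambda_j\prec p^{-1/2}$.

**Step 3: comparison of eigenvalues.** Put $\bar\lambda_j(t)=\mathbb E\hat\lambda_j(H_t)$ and $\eta_0=\Lambda^{-1}\log n$. By Step 2, for each $t$ we have $|\lambda_j(H_t)-\bar\lambda_j(t)|\le2\eta_0$ for all $j$, w.o.p. Consequently
$$N(t,\bar\lambda_j(t)+4\eta_0)\ge j-\tfrac14,\qquad N(t,\bar\lambda_j(t)-4\eta_0)\le j-\tfrac34 .$$
Integrating (D.3) along lines of slope $\pm\Lambda^{-1}$ gives
$$N(0,E)\le N(\tfrac\pi2,E+2\Lambda^{-1})+2\Lambda^{-1},$$
and the same with $0$ and $\pi/2$ exchanged. Since $2\Lambda^{-1}<\frac12$, these inequalities force
$$|\bar\lambda_j(0)-\bar\lambda_j(\pi/2)|\le8\eta_0+2\Lambda^{-1}.$$
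This proves the first claim of Proposition 3.

**Step 4: comparison of spectral measures.** Let $v$ be a column of $U$, or a sum or difference of two columns. Each $\sqrt p\,v_i$ is a function of $z_i$ with bounded moments. For $\eta\in(0,1]$, let $G$ and $G^{(i)}$ be the resolvents of $H$ and $H^{(i)}$ at $E+\mathrm i\eta$. Put
$$d=G^{(i)}v_{-i},\qquad s_i=v_i-h^{\mathsf T}d .$$
Then $\|d\|\prec\eta^{-1}$ and $s_i\prec p^{-1/2}\eta^{-1}$. The Schur complement formulas give
$$(Gv)_i=G_{ii}s_i,\qquad (Gv)_{-i}=d-G_{ii}s_iG^{(i)}h,\qquad v^{\mathsf T}Gv=v_{-i}^{\mathsf T}G^{(i)}v_{-i}+G_{ii}s_i^2 .$$
By the last identity, resampling the block $(z_i,(W_{ij})_{j<i})$ changes $v^{\mathsf T}Gv$ by $O_\prec(p^{-1}\eta^{-3})$. These $n$ blocks are independent, so (A.1) gives $(1-\mathbb E)v^{\mathsf T}Gv\prec p^{-1/2}\eta^{-3}$.

The first two identities give
$$-\partial_t\,v^{\mathsf T}Gv=\sum_i\big(G_{ii}s_i\,\dot h^{\mathsf T}d-G_{ii}^2s_i^2\,\dot h^{\mathsf T}G^{(i)}h\big).$$
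The second summand is $O_\prec(p^{-3/2}\eta^{-5})$ by Lemma 4. In the first, (D.6) lets us replace $G_{ii}$ by $\mathbb E_iG_{ii}$ with an error of the same size. By (D.2), $\mathbb E_i[s_i\dot h^{\mathsf T}d]\prec p^{-3/2}\eta^{-2}$. Hence $\partial_t\mathbb Ev^{\mathsf T}Gv\prec p^{-1/2}\eta^{-5}$.

The spectral measures of $H_0$ and $H_{\pi/2}$ at $v$ therefore satisfy the hypothesis of Lemma 2. Polarization proves the second claim. ∎

## E Proof of Theorem 1

The rotation comes from a deterministic lemma.

**Lemma 5.** Let $H,H'$ be real symmetric. Let $U$ have bounded norm and a bounded number of columns, among which are the orthonormal columns of $J_0$. Suppose that, for some $\epsilon\in(0,1]$,
$$\max_j|\lambda_j(H)-\lambda_j(H')|\le\epsilon,\qquad \sup_{g\in\mathrm{BL}}\|U^{\mathsf T}(g(H)-g(H'))U\|\le\epsilon .$$
Then some $O\in\mathcal O_J$ satisfies
$$\|OU-U\|+\|OH'O^{\mathsf T}-H\|\le C(1+\|H'\|)\epsilon^{1/5}.$$

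*Proof.* Let $O_1$ map an ordered orthonormal eigenbasis of $H'$ to one of $H$, and put $U'=O_1U$. Then $O_1H'O_1^{\mathsf T}$ commutes with $H$ and is within $\epsilon$ of it. Hence
$$\|U^{\mathsf T}g(H)U-U'^{\mathsf T}g(H)U'\|\le2\epsilon\qquad(g\in\mathrm{BL}).$$

Consider the sum of the spectral measures of $H$ at the columns of $U$ and $U'$. By averaging over translations, there is a grid of mesh $\epsilon^{1/5}$ whose $\epsilon^{3/5}$-neighborhood has mass at most $C\epsilon^{2/5}$. Let $\Pi_l$ be the spectral projectors of $H$ on the cells of this grid.

A function equal to $\pm1$ on each cell agrees, outside that neighborhood, with an $\epsilon^{-3/5}$-Lipschitz function bounded by one. Choosing the signs separately for each matrix entry gives
$$\sum_l\|U^{\mathsf T}\Pi_lU-U'^{\mathsf T}\Pi_lU'\|_*\le C\epsilon^{2/5},$$
where $\|\cdot\|_*$ is the trace norm.

For matrices $A,B$ of the same size, write $|A|=(A^{\mathsf T}A)^{1/2}$. The polar decomposition and the Powers–Størmer inequality [PS70] give
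$$\min_{O\text{ orthogonal}}\|OB-A\|_F^2\le\big\||A|-|B|\big\|_F^2\le\|A^{\mathsf T}A-B^{\mathsf T}B\|_* .$$
Apply this to $\Pi_lU$ and $\Pi_lU'$ inside the range of each $\Pi_l$. The direct sum $O_2$ of the resulting maps satisfies $\|O_2U'-U\|\le C\epsilon^{1/5}$. It commutes with every $\Pi_l$, so $\|O_2HO_2^{\mathsf T}-H\|\le\epsilon^{1/5}$.

The orthonormal frames $O_2O_1J_0$ and $J_0$ are now within $C\epsilon^{1/5}$ of each other. A product $O_3$ of $k$ plane rotations maps the first to the second, with $\|O_3-I\|\le C\epsilon^{1/5}$. Take $O=O_3O_2O_1$. ∎

Fix $\varepsilon$ as in Proposition 3. By Proposition 1, replacing $f$ by $f_\Lambda$ changes $K$ by at most $\Lambda^{-\gamma/3}$ w.o.p. It changes $\tilde K$ by $O(\Lambda^{-\gamma/3})$, because $\|W\|\le C\sqrt p$ w.o.p. So we may assume that $f$ is band-limited.

The rows of $V$ are independent with bounded moments, so $\|U\|\le C$ w.o.p. The moment bound on $\|Z\|$ gives $\|L+\Gamma\|\le\Lambda^{1/20}$ w.o.p. By Proposition 3, Lemma 5 applies to $H=L+R$ and $H'=L+\Gamma$ with $\epsilon=\Lambda^{-1/2}$.

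Since $OJ=J$ exactly, conjugation by $O$ fixes the first term of $P$. Therefore $\|OPO^{\mathsf T}-P\|\le C\|OU-U\|$. With Proposition 2, the total error is w.o.p. at most
$$C\big(\Lambda^{-\gamma/3}+\Lambda^{-1/20}+\Lambda^mp^{-1/2}\big).$$
The theorem follows with $\delta=\varepsilon\gamma/25$. ∎

## F Proofs of Theorem 2 and the corollaries

**Theorem 2.** Apply Propositions 1 and 2 to the mixture and to the null data, with the same $f_\Lambda$. Mark null quantities by $N$. It remains to compare $P+L+R$ with $P_N+L_N+R_N$.

Put $b=p^{-\beta/2}$. We have $\|\Sigma_a^{1/2}-\Sigma^{1/2}\|\le\|E_a\|^{1/2}\le Cb$. The parameters $\tau$ and $\alpha^{(l)}$ of each pair of classes differ from their null values by $O(b)$. So does $\chi$, because
$$\sum_{s,t}|B_{st}^3-\Sigma_{st}^3|\le C\|B-\Sigma\|_F(\|B\|_F+\|\Sigma\|_F)\le Cpb .$$
By (A.2), each $\psi_a(x_i)$ differs from its null value by $O_\prec(b)$. The definitions now give
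$$\|L-L_N\|\prec b,\qquad \|P-P_N-\tilde K_I\|\prec b .$$

Also, $(x_i^{\mathsf T}x_j-z_i^{\mathsf T}\Sigma z_j)/\sqrt p\prec b$ and $\|f_\Lambda'\|_\infty\prec1$. Hence $r-r_N$, viewed as a kernel in $(z_i,z_j)$, is $O_\prec(b)$. Its operator norm is $O_\prec(p^{-1})$ by Proposition 2. Lemma 1 gives $\|R-R_N\|\prec p^{-1/2}+b$. Choosing $\varepsilon$ small in terms of $\beta$ completes the proof. ∎

**Corollary 1.** Build $\tilde K(f)$ and $\tilde K(g)$ from the same $W$. Under (1), $\tau_{ab}=1+O(p^{-1/2})$. Thus
$$\alpha^{(l)}_{ab}=\sqrt{l!}\,a_l+O(p^{-1/2}),\qquad \sigma_{ab}=\sqrt{\nu-a_1^2}+O(p^{-1/4}),\qquad \chi_{ab}=\chi+O(p^{-1/8}).$$
By (2), the values of $\alpha^{(0)}_{ab}$ for $f$ and $g$ agree up to $O(p^{-1})$. So $\tilde K(f)-\tilde K(g)$ equals the stated rank-one matrix, up to an error of norm $O(p^{-1/8})$ w.o.p. Apply Theorem 1 to both functions, and use that $\mathcal O_J$ is a group fixing $\mathbf 1_n$. ∎

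**Corollary 2.** As $f$ is even, $\alpha^{(1)}_{ab}=\alpha^{(3)}_{ab}=0$. Let $\psi\in\mathbb R^n$ have entries $(z_i^{\mathsf T}\Sigma^2z_i-p)/\sqrt p$. By (2) and the estimates above, almost surely in operator norm,
$$\tilde K=\sqrt{\nu/p}\,W+P_0+o(1),\qquad P_0=\theta vv^{\mathsf T}+\frac{a_2}{\sqrt2\,p}\big(\psi\mathbf 1_n^{\mathsf T}+\mathbf 1_n\psi^{\mathsf T}\big).$$
Adding a diagonal to $W$ makes it a GOE matrix, at a cost $o(1)$. Since $P_0$ has rank at most three, the first claim follows from Theorem 1.

The second claim follows from the standard finite-rank computation (see [BGN11]). The entries of $\psi$ are independent and centered with bounded moments, and $\mathbf 1_n^{\mathsf T}v=0$. So $\|P_0\|=O(1)$ and $P_0v=\theta v+o(1)$.

At a fixed non-real point, let $G_0$ and $G$ be the resolvents of $\sqrt{\nu/p}\,W$ and $\sqrt{\nu/p}\,W+P_0$. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law of variance $\nu/\bar c$. The GOE is orthogonally invariant and independent of $P_0$. Hence
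$$v^{\mathsf T}G_0v\to m_{\rm sc},\qquad P_0G_0v=\theta m_{\rm sc}v+o(1).$$
The identity $G=G_0-GP_0G_0$ then gives
$$v^{\mathsf T}Gv\to\frac{m_{\rm sc}}{1+\theta m_{\rm sc}} .$$
The limiting measure has an atom exactly when $\theta^2>\nu/\bar c$. The atom is at $\theta+\nu/(\bar c\theta)$ and has mass $1-\nu/(\bar c\theta^2)$. Theorem 1 transfers this limit to $K$, because $Ov=v$. ∎
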